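# Degree noise and the recovery of communities in sparse heterogeneous networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse random graphs with two equal communities and prescribed internal and external degrees. We assume that the mean fraction of external edges of a node does not depend on its degree, and that the variance of the split is less than twice the binomial one. We exhibit a cubic polynomial and prove that a polynomial-time algorithm, given the degree law, beats random guessing whenever the largest real root exceeds one. This criterion interpolates between the known thresholds for regular and Poisson graphs. We then ask when almost all nodes can be classified in two-group LFR graphs, whose nodes have $c_{in}s$ internal and $c_{out}s$ external edges, with $c_{in}$, $c_{out}$ and $s$ positive integers. If $|c_{in}-c_{out}|\ge2$, any prescribed accuracy is reached in polynomial time for every non-constant distribution of $s$ with finite mean, even after a sufficiently small perturbation of the degrees. The constant 2 is sharp: if $|c_{in}-c_{out}|\le1$ and $s$ follows a power law with exponent slightly above 2, every estimator misclassifies a positive fraction of the nodes. No large-degree limit is taken.

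---

A planted community can be invisible even when its nodes have more neighbors inside it than outside. For two equal groups with independent edges and mean internal and external degrees $c_{in}$ and $c_{out}$, detection requires $|c_{in}-c_{out}|>\sqrt{c}$, where $c=c_{in}+c_{out}$ [1–3]. Efficient algorithms reach this bound [4,5], and the theory extends to degree-corrected and other models with independent edges or constraints [6,7].

Less is known when each node has a prescribed number of edges of each kind. Radicchi [8] analyzed the leading eigenvector of the modularity matrix in such ensembles. He found that the threshold doubles in regular graphs, and argued that in a two-group version of the LFR benchmark [9] it vanishes only for degree exponents $\gamma<5/2$. He later observed that correlations between internal and external degrees move the spectral threshold [10]. In regular graphs the planted partition is an exact eigenvector, which algorithms can exploit [11,12]. Bandeira *et al.* [13] computed the belief propagation threshold of these graphs, which for two groups is $2\sqrt{c-1}$. They conjectured that below it a little noise makes the planted structure computationally undetectable.

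The examples of Ref. [8] differ in two respects: the spread of the total degrees, and the noise in the way a node splits its edges between the groups. Here we ask how these two ingredients combine at finite degree, when the algorithm is not tied to modularity. We also ask whether heterogeneity can turn detection into nearly complete recovery.

Take $n$ nodes with labels $x_v=\pm1$, half of each sign. Node $v$ has $a_v$ internal and $b_v$ external half-edges, and degree $k_v=a_v+b_v$. Internal half-edges are matched uniformly within each group, and external ones uniformly across the groups. We assume that the totals permit this, and we keep loops and multiple edges. As $n\to\infty$, the empirical law of $(a_v,b_v)$ in each group converges, together with its mean, to a law $\pi$ with $0<\mathbb Ek<\infty$.

An algorithm knows $\pi$ and sees the graph with its nodes named at random. The overlap of its output $\hat x\in\{\pm1\}^n$ is $|\sum_v\hat x_vx_v|/n$. We say that a law $\pi'$ is $\varepsilon$-close to $\pi$ if $\sum_{a,b}(1+a+b)|\pi'(a,b)-\pi(a,b)|\le\varepsilon$. This allows a small share of the nodes to have arbitrary degrees. "With high probability" (w.h.p.) refers to $n\to\infty$.

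We assume that, for some $\theta\in(-1,1)$ and every degree $k\ge1$ that occurs,

$$\mathbb E[a-b\mid k]=\theta k,\qquad \varphi_k:=\frac{\operatorname{Var}(a-b\mid k)}{(1-\theta^2)k}<2. \tag{1}$$

A rigid split has $\varphi_k=0$ and a binomial split has $\varphi_k=1$. Put $\psi_k=1-\varphi_k$ and $\langle f\rangle=\mathbb E[kf(k)]/\mathbb Ek$, and define

$$m=\langle k-1\rangle,\qquad g=\langle\psi_k\rangle,\qquad h=\Big\langle\frac{\psi_k^2}{k-1}\Big\rangle .$$

Since $\psi_1=0$, nodes of degree one are taken to contribute nothing. Let $\kappa$ be the largest real root of

$$p(z)=z^3-\big[\theta^2(m+h)-(1-2\theta^2)g\big]z^2+\big[\theta^2g(m+h)-(1-2\theta^2)mh\big]z-mgh. \tag{2}$$

If $m=\infty$, let $\kappa$ be the supremum over $K$ of the values obtained by omitting degrees above $K$ from the three averages.

**Theorem 1.** *Assume Eq. (1) and $\kappa>1$. There are $\varepsilon,\eta>0$ and a polynomial-time algorithm whose overlap is at least $\eta$ w.h.p., for every law $\varepsilon$-close to $\pi$.*

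The number $\kappa$ is a growth rate of Kesten–Stigum type [14]. A sufficient condition for $\kappa>1$ is that

$$-p(1)=(1-\theta^2)(1+g)(mh-1)+\theta^2(1-g)(m-1)(1-h) \tag{3}$$

be positive. Since $-1<g\le1$ and $h\le1$, this holds whatever the value of $\theta$ as soon as $mh>1$. We now apply the criterion to the three families of Ref. [8]. All proofs are in the Supplemental Material.

*Regular graphs.* Let every node have degree $c\ge2$, with noise $\varphi$ in the split, and write $c_{in}=\mathbb Ea$ and $c_{out}=\mathbb Eb$. Then $\kappa$ is the largest squared modulus of a root of

$$z^2-\theta\frac{c-\varphi}{\sqrt{c-1}}\,z+(1-\varphi).$$

Hence $\kappa>1$ exactly when

$$|c_{in}-c_{out}|>(2-\varphi)\,\frac{c\sqrt{c-1}}{c-\varphi}. \tag{4}$$

For large $c$ the right-hand side is close to $(2-\varphi)\sqrt c$. The factor of two in Ref. [8] thus compares two points, $\varphi=0$ and $\varphi=1$, of one line. The line reaches zero at $\varphi=2$, consistently with the numerical results for anticorrelated degrees in Ref. [10].

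*Poissonian networks.* A binomial split gives $g=h=0$ and $\kappa=\theta^2m$. For Poisson degrees we recover $|c_{in}-c_{out}|>\sqrt c$, and for mixed Poisson degrees the threshold of Ref. [6].

A binomial split is exceptional. If all degrees are at least two and $\varphi_k=\varphi$ is constant, the condition $mh>1$ reads

$$(1-\varphi)^2\,\langle k-1\rangle\,\Big\langle\frac1{k-1}\Big\rangle>1. \tag{5}$$

For any $\varphi\ne1$, enough heterogeneity therefore removes the threshold. A divergent second moment of the degrees is sufficient.

*LFR benchmark graphs.* Here $(a,b)=(c_{in}s,c_{out}s)$, where $c_{in}$ and $c_{out}$ are positive integers and $s$ is a random positive integer. Now $\varphi=0$, so Jensen's inequality gives Eq. (5) for every non-constant $s$. The communities are then detectable even at $c_{in}=c_{out}$. Whether they can be recovered almost completely depends on the integer $|c_{in}-c_{out}|$.

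**Theorem 2.** *Let $\pi$ be an LFR law with $s$ non-constant, $\mathbb Es<\infty$ and $|c_{in}-c_{out}|\ge2$. For every $\eta>0$ there are $\varepsilon>0$ and a polynomial-time algorithm whose overlap is at least $1-\eta$ w.h.p., for every law $\varepsilon$-close to $\pi$.*

**Theorem 3.** *Let every node have degrees $(c_{in}s_v,c_{out}s_v)$, with $|c_{in}-c_{out}|\le1$ and limiting law $\mathbb P(s)\propto s^{-\gamma}$ on $s\ge1$. Set $r=c$ if $c_{in}=c_{out}$ and $r=2c-2$ otherwise, where $c=c_{in}+c_{out}$. If*

$$2<\gamma<2+\frac1{r-1},$$

*there is $\eta>0$ such that every estimator, efficient or not, has overlap at most $1-\eta$ w.h.p.*

For example, with $c_{in}=33$ and $c_{out}=31$, almost all nodes can be classified for every $\gamma>2$. With $c_{in}=c_{out}=32$ and $\gamma$ close enough to 2, the groups can be detected but not recovered.

The algorithm withholds a few edges and uses the others to build a low-dimensional space that nearly contains the solution of a linear message-passing equation. The withheld edges then locate that solution. Splitting the edges and refining a rough estimate locally are ideas from Refs. [15,16], and Ref. [17] also recovers communities by way of a subspace. Our argument needs only local convergence and a concentration bound, so it tolerates both the degree constraints and heavy tails. Theorem 2 rests in addition on a conservation law for $2\times2$ determinants on the limiting tree.

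In conclusion, one cubic equation gives a detectability criterion covering regular, Poisson and LFR graphs at any degree. Heterogeneity can remove the threshold, and in LFR graphs with $|c_{in}-c_{out}|\ge2$ any amount of it permits nearly complete recovery. The exponent $5/2$ is therefore not a limit on efficient detection. Our results concern two groups and a known degree law. We prove no converse to Theorem 1, and we do not claim that the range of $\gamma$ in Theorem 3 is optimal.

## Supplemental Material

### Local structure of the ensemble

Let $H$ be the set of half-edges. Write $\bar e$ for the partner of $e$, and $f\sim e$ if $f\ne e$ belongs to the same node. Put $\omega=\sqrt{1-\theta^2}$. The *color* of a half-edge $e$ leading from $v$ to $u$ is

$$\zeta_e=\begin{pmatrix}x_v\\(x_u-\theta x_v)/\omega\end{pmatrix},\qquad\text{so that}\qquad\zeta_{\bar e}=R\zeta_e,\quad R=\begin{pmatrix}\theta&\omega\\\omega&-\theta\end{pmatrix}.$$

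There are four colors. Let $t_e=(x_vx_u-\theta)/\omega$ be the product of the two coordinates of $\zeta_e$.

The algorithm marks each edge as *withheld*, independently with probability $\delta$. Let $F$ be the set of half-edges of withheld edges.

We use the standard local limit of colored configuration models (see, e.g., [18]). The average over nodes of any bounded function of a neighborhood of fixed radius, labels and marks included, converges in probability to its expectation at the root $o$ of a random tree. The root has a uniform label and degree law $\pi$. A node reached through an internal (external) edge has law $\pi$ biased by $a$ (by $b$). Averages over half-edges converge in the same way to the tree rooted at an edge.

The *branch behind* $e$ is the part of the tree on the side of the node of $e$. Given $\zeta_e$, the two branches of an edge are independent. By Eq. (1), both biased laws give $k$ the same distribution. The marked tree without its labels, denoted $T$, is therefore a Galton–Watson tree.

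Order the half-edges of each node at random. Given $k$, they are exchangeable, with $\mathbb Et_e=0$, $\mathbb Et_e^2=1$ and $\operatorname{Var}\sum_et_e=k\varphi_k$. Thus $\mathbb Et_et_f=-\psi_k/(k-1)$ for $f\sim e$. Since $t_e$ takes only two values,

$$\mathbb E[t_f\mid\zeta_e,k]=-\frac{\psi_k}{k-1}t_e,\qquad\mathbb E[\zeta_f\mid\zeta_e,k]=D_k\zeta_e,\qquad D_k=\operatorname{diag}\Big(1,-\frac{\psi_k}{k-1}\Big). \tag{S1}$$

From now on $m,g,h$ denote $1-\delta$ times the averages restricted to $k\le K$, and $\kappa$ is the corresponding root. By continuity we can fix $K$ large and $\delta>0$ small so that $\kappa>1$, and in the setting of Theorem 2 also $mh>1$. On $2\times2$ matrices define

$$\mathcal L(U)=(1-\delta)\big\langle\mathbf 1_{k\le K}(k-1)D_kRURD_k\big\rangle=\Gamma\circ(RUR),\qquad\Gamma=\begin{pmatrix}m&-g\\-g&h\end{pmatrix},$$

where $\circ$ is the entrywise product.

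**Lemma 1.** *There is a matrix $S\succeq0$ with $S_{11}>0$ and $\mathcal L(S)=\kappa S$. The powers of $\mathcal L/\kappa$ are bounded, and their Cesàro averages converge to a projection onto the multiples of $S$. If $mh>g^2$, then $S\succ0$.*

*Proof.* On antisymmetric matrices $\mathcal L$ is multiplication by $g$, and $|g|\le1<\kappa$. On symmetric matrices, in the coordinates $(U_{11},U_{22},U_{12})$, it is

$$\operatorname{diag}(m,h,-g)\begin{pmatrix}\theta^2&\omega^2&2\theta\omega\\\omega^2&\theta^2&-2\theta\omega\\\theta\omega&-\theta\omega&\omega^2-\theta^2\end{pmatrix},$$

whose characteristic polynomial is $p$. Since $\mathcal L$ preserves the positive semidefinite cone, its spectral radius is an eigenvalue with an eigenvector $S\succeq0$, and so equals $\kappa$. If $S_{11}=0$, then $S_{12}=0$ and $\kappa S_{11}=m\omega^2S_{22}>0$, a contradiction.

By Cauchy–Schwarz, $\Gamma\succeq0$. Suppose first that $\Gamma\succ0$, and put $X=RSR$. Then $X_{11}=\kappa S_{11}/m>0$. If $X_{22}=0$, then $S_{22}=0$, whence $X_{22}=\omega^2S_{11}>0$, a contradiction. The Schur product theorem now gives $\kappa S\succeq\lambda_{\min}(\Gamma)\operatorname{diag}(X)\succ0$.

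So every nonzero semidefinite eigenvector for $\kappa$ is definite. The powers of $\mathcal L/\kappa$ preserve the set $\{-S\preceq U\preceq S\}$ and are therefore bounded. A second symmetric eigenvector for $\kappa$ could be combined with $S$ into a nonzero singular semidefinite one. Hence $\kappa$ is simple, and the Cesàro averages converge as stated.

If $\Gamma$ is singular, then $\mathcal L(U)=mYUY^\top$ with $Y=\operatorname{diag}(1,-g/m)R$. The eigenvalues $|\lambda_1|\ge|\lambda_2|$ of $Y$ satisfy $m|\lambda_1|^2=\kappa>|g|=m|\lambda_1\lambda_2|$. Thus $\kappa$ is simple and strictly dominant. ∎

The factorization in the last case holds for any singular $\Gamma$. It gives the quadratic polynomial used for Eq. (4).

### Linear messages on the tree

For $y\in(\mathbb R^2)^H$ and $z\in(\mathbb R^2)^F$, and with $k$ the degree of the node of $e$, define

$$(By)_e=\frac{\mathbf 1_{k\le K}}{\kappa}D_kR\sum_{f\sim e,\ f\notin F}y_{\bar f},\qquad(\tilde Bz)_e=\frac{1-\delta}{\delta}\,\frac{\mathbf 1_{k\le K}}{\kappa}D_kR\sum_{f\sim e,\ f\in F}z_f .$$

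Put

$$W_\ell=\frac1\ell\sum_{j=0}^{\ell-1}B^j\tilde B,\qquad(Mz)_f=z_{\bar f}.$$

These definitions apply both to the tree and to the graph. The matrix $W_\ell$ does not depend on how $F$ is matched. Its entries, and the number of nonzero entries in each row and column, are bounded in terms of $\ell$ and the fixed parameters.

A function $u$ from colors to $\mathbb R^2$ is identified with the field $u(\zeta_e)$, or with its restriction to $F$. Let $u_*(\zeta)=S\zeta$.

**Lemma 2.** *On the tree, $B^ju_*$ converges in $L^2$ to a field $\mu$ with $\mu=B\mu$ and $\mathbb E[\mu_e\mid\zeta_e]=S\zeta_e$. There is a linear functional $\alpha$ with $\alpha(u_*)=1$ such that $W_\ell Mu\to\alpha(u)\mu$ in $L^2$ for every color function $u$ of mean zero. The expected squared norm of a row of $W_\ell$ is $O(\ell^{-2})$.*

*Proof.* A color function of mean zero has the form $u=U\zeta+wt$, with $U$ a matrix and $w\in\mathbb R^2$. By Eq. (S1), both $(Bu)_e$ and $(\tilde BMu)_e$ have conditional mean, given $\zeta_e$, equal to

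$$\mathcal Mu=\kappa^{-1}\big[\mathcal L(U)\zeta+\operatorname{diag}(-g,h)Rw\,t\big].$$

The map acting on $w$ has norm at most $1/\kappa<1$. By Lemma 1, the sequence $\mathcal M^ju$ is bounded and converges in the Cesàro sense to a multiple $\alpha(u)u_*$.

Write $Bu=\mathcal Mu+\rho[u]$ and $\tilde BMu=\mathcal Mu+\tilde\rho[u]$. Both remainders are linear in $u$, bounded by a multiple of $|u|$, and centered given the color. For either remainder $\rho$,

$$(B^j\rho)_e=\kappa^{-j}\sum\Pi\rho_f .$$

The sum runs over the paths of $j$ retained edges through nodes of degree at most $K$, with $f$ the final half-edge and $\Pi$ the product of the matrices $D_kR$ along the path. Given the first $j$ generations, the $\rho_f$ are independent and centered. Moreover $\mathbb E\sum\Pi\Pi^\top=\mathcal L^j(I)=O(\kappa^j)$. Hence

$$\|B^j\rho\|_{L^2}=O(\kappa^{-j/2}|u|). \tag{S2}$$

It follows that $B^ju_*=u_*+\sum_{i<j}B^i\rho[u_*]$ converges, and its limit has the stated properties. Next,

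$$B^j\tilde BMu=B^j\tilde\rho[u]+\mathcal M^{j+1}u+\sum_{i<j}B^i\rho[\mathcal M^{j-i}u].$$

Averaging over $j<\ell$, with Eq. (S2) as a dominating bound, gives the limit $\alpha(u)\mu$. The same path count bounds the expected squared norm of a row of $W_\ell$ by $O(\ell^{-2}\sum_j\kappa^{-j})$. ∎

We call the vectors $\mu_e$ *messages*. On the graph, put $\mu^\ell=W_\ell Mu_*$. This vector depends on the hidden labels, but it can be computed approximately, up to sign.

### Recovery of the messages from the graph

**Lemma 3.** *For every $\eta>0$ and all large $\ell$ there are $\varepsilon>0$ and a polynomial-time algorithm that outputs $\hat\mu$ with $\min_\pm|\hat\mu\pm\mu^\ell|^2\le\eta n$ w.h.p., for every law $\varepsilon$-close to $\pi$.*

*Proof.* Constants $C$ depend only on $\pi$, $K$ and $\delta$, while $C_\ell$ may also depend on $\ell$. After $\ell$ we choose, in this order, a small $\tau$, a large $A_0$, a large $A$, a large $\ell'$ and a small $\varepsilon$. Write $W=W_\ell$, and let $W'$ consist of the rows of $W_{\ell'}$ indexed by $F$.

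Let $V\subset(\mathbb R^2)^F$ be spanned by the left singular vectors of $W'$ with singular value above $\tau$. By Lemma 2 and local convergence, w.h.p.

$$\|W\|_{\rm Frob}^2\le Cn/\ell^2,\qquad\dim V\le Cn/(\tau\ell')^2 .$$

*The algorithm.* Maximize $\mathbb E|WMy|^2$ over centered Gaussian vectors $y\in(\mathbb R^2)^F$ subject to

$$\sum_fy_f=0,\qquad\mathbb E|y|^2\le C_0n,\qquad\mathbb E\operatorname{dist}(y,V)^2\le C_0\tau^2n,$$

and with every coordinate of variance at most $A_0^2$. Here $C_0$ is a large constant of type $C$, and these expectations are over $y$ only. This is a semidefinite program in the covariance of $y$, and a constant-factor approximation will suffice. Output a top eigenvector of the covariance of $WMy$, scaled to squared norm $|H|\,\mathbb E|\mu_e|^2$.

*A uniform estimate.* Condition on the colors, on $F$ and on the retained edges. This fixes $W$ and $V$. The matching of $F$ remains uniform among those that respect colors, and w.h.p. each color has at least $n/C$ half-edges in $F$. Let $u_y$ be the function giving the average of $y$ over each color in $F$, and put $Ey=My-Mu_y$.

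Fix $y$ with coordinates in $[-A,A]$. Each entry of $Ey$ has mean square at most $C|y|^2/n$. The partners of two distinct half-edges are within total variation $O(1/n)$ of independent uniform choices from their color classes. So products of coordinates at distinct half-edges have mean $O(A^2/n)$. Since $W^\top W$ has $O(n)$ nonzero entries, all bounded,

$$\mathbb E|WEy|^2\le C|y|^2/\ell^2+O(1).$$

Exchanging the partners of two edges changes $|WEy|^2$ by a bounded amount. Azuma's inequality, applied while revealing the pairs one at a time [19], shows that $|WEy|^2$ exceeds $C|y|^2/\ell^2+\tau^2n$ with probability at most $e^{-\beta n}$. Here $\beta>0$ depends on $\ell$, $\tau$ and $A$, but not on $\ell'$.

Let $y^A$ denote $y$ with its coordinates clipped to $[-A,A]$. The ball of radius $A\sqrt{2|F|}$ in $V$ has a $\tau\sqrt n$-net with at most $(CA/\tau)^{\dim V}$ points. For large $\ell'$ this is below $e^{\beta n/2}$, so w.h.p. the preceding bound holds for all the clipped net points.

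Every $y$ lies within $2|y-y^A|+\operatorname{dist}(y,V)+\tau\sqrt n$ of a clipped net point. To see this, clip $y$, project onto $V$, move to the net and clip again. Therefore w.h.p., simultaneously for all $y$,

$$|WEy|\le\frac C\ell|y|+C_\ell\Big(\tau\sqrt n+|y-y^A|+\operatorname{dist}(y,V)\Big). \tag{S3}$$

*Every feasible solution points along $\mu^\ell$.* We have $|u_y|\le C|y|/\sqrt n$. If $\sum_fy_f=0$, the mean of $u_y$ under the limiting color law is $o(|u_y|)$. Subtract this mean before applying $\alpha$. Color functions form a finite-dimensional space, so Lemma 2 and local convergence give, uniformly in such $y$,

$$|WMu_y-\alpha(u_y)\mu^\ell|\le\eta_\ell|y|,$$

where $\eta_\ell\to0$ as $\ell\to\infty$. Choose $A$ so that $\mathbb E|y-y^A|^2\le\tau^2n$ for every feasible Gaussian $y$. With Eq. (S3) we obtain

$$\big(\mathbb E|WMy-\alpha(u_y)\mu^\ell|^2\big)^{1/2}\le\eta'\sqrt n,\qquad\eta'=C(\ell^{-1}+\eta_\ell)+C_\ell\tau. \tag{S4}$$

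The choices of $\ell$ and $\tau$ make $\eta'$ as small as we wish.

*The optimum is large.* The vector $W'Mu_*$ lies within $C\tau\sqrt n$ of $V$, by the definition of $V$. Choose $A_0$ so that clipping at $A_0/2$ changes $\mu_e$ by at most $\tau$ in $L^2$. Clip $W'Mu_*$ at this level and subtract its average, and call the result $y^\circ$.

For large $\ell'$, Lemma 2 shows that $y^\circ$ is within $C\tau\sqrt n$ of $W'Mu_*$, that $|y^\circ|^2\le Cn$, and that $u_{y^\circ}=u_*+O(\tau)$. A standard normal multiple of $y^\circ$ is thus feasible. By Eq. (S4), its value is at least $|\mu^\ell|^2/2\ge n/C$.

*Conclusion.* At the optimum, the covariance of $WMy$ has trace at least $n/C$. By Eq. (S4), its compression to the orthogonal complement of $\mu^\ell$ has trace at most $\eta'^2n$. Its top eigenvector therefore makes an angle $O(\eta')$ with $\pm\mu^\ell$. Since $|\mu^\ell|^2/|H|$ is close to $\mathbb E|\mu_e|^2$ for large $\ell$, this proves the claim for the law $\pi$.

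The law entered only through the limits of finitely many bounded local averages, including the color frequencies. These limits are continuous in the distance that defines $\varepsilon$-closeness. Since $\varepsilon$ is chosen last, the same algorithm works for all $\varepsilon$-close laws. ∎

On the tree, define

$$X=\mathbb E[x_o\mid T,\mu],\qquad q=\mathbb E[x_oX]=\mathbb EX^2 .$$

**Lemma 4.** *For every $\eta>0$ there are $\varepsilon>0$ and a polynomial-time algorithm with overlap at least $q-\eta$ w.h.p., for every law $\varepsilon$-close to $\pi$.*

*Proof.* Approximate $X$ in $L^1$ by a function $\Phi\in[-1,1]$ of a neighborhood of fixed radius and of the messages in it. We can take $\Phi$ to be Lipschitz in the messages, and to vanish unless the neighborhood is a tree with degrees below some bound. The law of $(T,x,\mu)$ is invariant under $(x,\mu)\mapsto(-x,-\mu)$. So replacing $\Phi$ by its odd part in the messages does not change $\mathbb E[x_o\Phi]$.

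For large $\ell$ and small $\varepsilon$, local convergence gives $n^{-1}\sum_vx_v\Phi_v(\mu^\ell)\ge q-\eta/2$ w.h.p. Each message enters a boundedly many nonzero terms. By Lemma 3, we can therefore replace $\mu^\ell$ by $\hat\mu$ at the cost of a global sign and an error of at most $\eta/4$. Finally, draw the $\hat x_v$ independently with means $\Phi_v(\hat\mu)$. ∎

*Proof of Theorem 1.* Summing over the half-edges $e$ of the root, $\mathbb E\big[x_o\sum_e(\mu_e)_1\big]=S_{11}\mathbb Ek>0$. Hence $X$ is not zero and $q>0$. Apply Lemma 4. ∎

### The messages determine the labels in LFR graphs

To prove Theorem 2 we show that $q=1$. Under its hypotheses all degrees are at least four, $D_k=\operatorname{diag}(1,-1/(k-1))$ is invertible, and $S\succ0$ because $mh>1\ge g^2$.

Work conditionally on $T$. By Eq. (S2), the messages lie in the closed linear span of the labels in $L^2$. Let $\mathcal U$ be the closed span of the coordinates of all messages. Let $\mathcal U_e$ be the closed span of the coordinates of $\mu_e$ and of the messages behind $e$ that point toward $e$. Since $\mu=B\mu$, the space $\mathcal U_e$ is spanned by the $\mathcal U_{\bar f}$ with $f\sim e$. It follows that $\mathcal U_e$ and $\mathcal U_{\bar e}$ together span $\mathcal U$, for every edge.

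Steps 1–3 concern only orthogonal projections. In them we may replace the labels by a centered Gaussian field with the same covariance. The conditional means in Eq. (S1) are linear, so this field is still Markov across edges.

*Step 1: the information recursion.* The covariance of $\zeta_e$ is the identity. Write its precision given $\mathcal U_e$ as the quadratic form $|\xi|^2+J_e(\xi)$. Here $J_e\ge0$, and it equals $+\infty$ off a subspace when the conditional covariance is singular. We call $J_e$ *finite* if it is finite everywhere. It is a function of the branch behind $e$. Put $I_e(\xi)=J_{\bar e}(R\xi)$.

At a node of degree $k$, the colors have the form $\xi_f=(y_0,y_f)$ with $\sum_fy_f=0$. By Eq. (S1), their precision on this space is

$$\Lambda=y_0^2+\frac{k-1}{k}\sum_fy_f^2 .$$

Given $\xi_e=\xi$, the minimum of $\Lambda$ is $|\xi|^2$, attained only at $\xi_f=D_k\xi$ for all $f\sim e$. Independent observations add precisions, and taking a marginal minimizes the precision form. Hence

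$$|\xi|^2+J_e(\xi)=\min_{\xi_e=\xi}\Big[\Lambda+\sum_{f\sim e}I_f(\xi_f)\Big]. \tag{S5}$$

*Step 2: $J_e$ has no nonzero null vector.* Let $Z_e=\{\xi:J_e(\xi)=0\}$. By Eq. (S5), if $\xi\in Z_e$ then $RD_k\xi\in Z_{\bar f}$ for all $f\sim e$. There are at least two such $f$, and their spaces are independent copies of $Z_e$. Thus $\mathbb P(Z_e\ne0)\le\mathbb P(Z_e\ne0)^2$, and this probability is 0 or 1.

If it is 1, two independent copies of $Z_e$ almost surely share a nonzero vector. As $Z_e$ is a line or the whole plane, some deterministic $\xi\ne0$ then lies in $Z_e$ almost surely. This means that $\xi\cdot\zeta_e$ is orthogonal to $\mathcal U_e$. We get $S\xi=\mathbb E[\mu_e\zeta_e^\top]\xi=0$, contradicting $S\succ0$.

*Step 3: almost surely, $J_e$ is not finite.* For half-edges $e,f$ of one node, let $C_{fe}$ be the covariance of $\zeta_f$ and $\zeta_e$ given $\mathcal U$. Put $d_e=\det C_{ee}$, so that $d_e=d_{\bar e}$. The precision of $\zeta_e$ given $\mathcal U$ is $|\xi|^2+J_e+I_e$. Hence $d_e>0$ exactly when $J_e$ and $J_{\bar e}$ are both finite. Put $j_e=\sqrt{\det J_e}$ if $J_e$ is finite and $j_e=0$ otherwise. Then $d_ej_e\le1$.

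For fixed $f$, the matrices $C_{ef}$ have the same first row, and their second rows sum to zero over $e$. This gives the conservation law $\sum_e\det C_{ef}=0$, and therefore

$$\sum_{e\sim f}|\det C_{ef}|\ge d_f. \tag{S6}$$

If $d_e>0$, the minimizer in Eq. (S5) is $\xi_f=P_{fe}\xi$ with $P_{fe}=C_{fe}C_{ee}^{-1}$. Thus

$$J_e(\xi)=Q(\xi)+\sum_{f\sim e}I_f(P_{fe}\xi),$$

where $Q\ge0$ is the excess of $\Lambda$ over $|\xi|^2$ at the minimizer. Minkowski's inequality states that $\sqrt{\det}$ is superadditive on semidefinite $2\times2$ matrices. It yields

$$d_ej_e\ge\sum_{f\sim e}|\det C_{fe}|\,j_{\bar f}. \tag{S7}$$

This also holds when $d_e=0$, since then every $\det C_{fe}$ vanishes.

Summing Eq. (S7) over the half-edges of the root and using Eq. (S6), we find

$$\sum_ed_ej_e\ge\sum_ed_ej_{\bar e}.$$

The two sides have the same finite expectation, because the edge-rooted tree is symmetric under $e\leftrightarrow\bar e$. So Eq. (S7) is almost surely an equality.

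Suppose that $J_e$ is finite with positive probability. When $d_e>0$, Step 2 makes $J_e$ definite, and equality in Eq. (S7) forces $Q=0$. Then $P_{fe}=D_k$, all the $I_f$ with $f\sim e$ are finite and definite, and

$$J_e=D_k\Big(\sum_{f\sim e}I_f\Big)D_k .$$

Equality in Minkowski's inequality also forces these $I_f$ to be proportional. The event that $J_{\bar e}$ is finite is independent of the branch behind $e$. These conclusions therefore hold almost surely whenever $J_e$ is finite, and in particular whenever all the $I_f$ with $f\sim e$ are finite.

Given $k$, the $I_f$ are at least two independent, identically distributed forms. They can be almost surely proportional on the event that all are finite only if every finite $J_e$ is almost surely a multiple of one deterministic $J_0\succ0$. Then $J_0\propto D_kRJ_0RD_k$ for every degree $k$ that occurs. Comparing diagonal entries,

$$\frac{(J_0)_{22}}{(J_0)_{11}}=\frac1{(k-1)^2}\,\frac{(RJ_0R)_{22}}{(RJ_0R)_{11}}.$$

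This can hold for only one $k$, whereas $s$ is not constant. We conclude that almost surely $d_e=0$ on every edge.

*Step 4: the labels are binary.* Return to the true labels, and let $\Delta_v$ be $x_v$ minus its projection onto $\mathcal U$. By Step 3, $\Delta_u$ and $\Delta_v$ are linearly dependent in $L^2$ whenever $u$ and $v$ are neighbors.

Let $x'$ be a conditionally independent copy of $x$ given $(T,\mu)$. The projections are functions of $(T,\mu)$, so $x-x'=\Delta-\Delta'$. Both labelings satisfy $\sum_ux_u=\theta k_vx_v$, where $u$ runs over the neighbors of $v$.

Let $\mathcal D$ be the set of nodes where $x$ and $x'$ differ. Subtracting the two constraints at $v\in\mathcal D$ gives

$$\sum_{u\in\mathcal D,\ u\text{ adjacent to }v}x_u=\theta k_vx_v=(c_{in}-c_{out})s_vx_v .$$

Since $|c_{in}-c_{out}|\ge2$, every node of $\mathcal D$ has at least two neighbors in $\mathcal D$. So if $o\in\mathcal D$, then $\mathcal D$ contains an infinite path $o=v_0,v_1,\dots$.

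Almost surely, no node of $\mathcal D$ has $\Delta_v=0$ as an element of $L^2$. Thus $\Delta_{v_{i+1}}=\lambda_i\Delta_{v_i}$, with $\lambda_i$ determined by $T$ and the edge. The same relation holds for $x-x'$, whose entries on the path are $\pm2$, so $\lambda_i=\pm1$. Consequently the function $v\mapsto|\mathbb E[x_v\Delta_o\mid T]|$ takes the constant value $\mathbb E[\Delta_o^2\mid T]>0$ along the path.

On the other hand, covariances of labels decay exponentially with distance. They are given by alternating products of the matrices $D_k$ and $R$, and

$$\|D_kRD_{k'}\|\le\big\|\operatorname{diag}(1,\tfrac12)\,R\,\operatorname{diag}(1,\tfrac12)\big\|<1,$$

because $\omega>0$. Along every infinite path, $x_v$ therefore tends weakly to zero in the closed span of the labels. This span contains $\Delta_o$, which is a contradiction.

Hence $x_o=x_o'$ almost surely, that is, $q=1$. Theorem 2 follows from Lemma 4. ∎

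### Ambiguity of LFR graphs with $|c_{in}-c_{out}|\le1$

We prove Theorem 3. Given the degrees of the named nodes, and with the half-edges of each node in random order, the pair formed by the labeling and the matching is uniformly distributed. It ranges over all pairs that satisfy the constraint at each node and have the prescribed degree counts in each group.

Call a node a *hub* if $s_v>L$, where $L$ is a large constant. If $c_{in}=c_{out}$, a *unit* is a node with $s=1$ whose neighbors are all hubs. Otherwise a unit is a pair of nodes with $s=1$, joined by an edge of the majority type, whose other neighbors are all hubs.

A unit has $r$ outer half-edges, and each of its nodes sends equally many to the hubs of each group. Reversing the labels in a unit therefore preserves the constraints at its own nodes.

Let $\nu$ be the number of units. Hubs own a fraction of order $L^{2-\gamma}$ of the half-edges. By local convergence, and up to constant factors independent of $L$, w.h.p.

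$$\frac\nu n\asymp L^{-r(\gamma-2)},\qquad\frac1n\sum_{w\text{ hub}}\log(2k_w+1)\asymp L^{1-\gamma}\log L .$$

The hypothesis on $\gamma$ says that $r(\gamma-2)<\gamma-1$. Also, for each color, the ratio of $r\nu$ to the number of hub half-edges of that color is at most some $\beta=O(L^{-(r-1)(\gamma-2)})$. We can thus fix $L$ so that w.h.p.

$$\prod_{w\text{ hub}}(2k_w+1)\le2^{\nu/10},\qquad(1-\beta)^{-r\nu}\le2^{\nu/10}. \tag{S8}$$

Let $\sigma\in\{\pm1\}^\nu$ list the label of the first-named node of each unit. Condition on the following information $\mathcal G$:

- the units, with their inner edges, and the labels of all other nodes;
- the group reached by each outer half-edge;
- the number $\nu_+$ of positive entries of $\sigma$.

Exchanging two units preserves $\mathcal G$, so $\sigma$ is uniform over $\binom\nu{\nu_+}$ vectors. By local convergence $\nu_+/\nu\to1/2$, so w.h.p. there are at least $2^{9\nu/10}$ of them.

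Let $\mathbf w$ be the list of hubs reached by the outer half-edges. Given $\mathcal G$ and $\sigma$, these half-edges attach to uniformly chosen distinct hub half-edges of the required colors. Both the internal and the external degree of a hub $w$ are proportional to $s_w$. Hence

$$\mathbb P(\mathbf w\mid\mathcal G,\sigma)\le(1-\beta)^{-r\nu}P_0(\mathbf w),$$

where $P_0$ chooses each hub independently within the prescribed group, with weight $s_w$. The law $P_0$ does not depend on $\sigma$.

For each hub $w$, let $z_w$ be the sum of the labels at the other ends of its edges to units. Given $\mathcal G$, $\sigma$ and $\mathbf w$, the law of the full matching depends on $\sigma$ only through $z$. This vector takes at most $\prod_w(2k_w+1)$ values. We bound the conditional law of the matching by the sum of these laws over all possible $z$.

Together with Eq. (S8), this shows that, given $\mathcal G$, the joint probability of $\sigma$ and the matching is at most $2^{-9\nu/10}$ times a measure on matchings. That measure does not depend on $\sigma$ and has total mass at most $2^{\nu/5}$.

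At most $2\cdot2^{0.47\nu}$ vectors $\sigma$ lie within Hamming distance $\nu/10$ of a given guess or its opposite. Any estimator therefore errs on fewer than $\nu/10$ units, up to a global sign, with conditional probability at most

$$2\cdot2^{(0.47+0.2-0.9)\nu}\longrightarrow0 .$$

Since $\nu/n$ converges to a positive constant, Theorem 3 follows. ∎
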